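# A Short Proof of the Learnability of Admissible Frontier-to-Root Lexical-Functional Grammars from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shimizu, Nishino and Hitotsumatsu stated that their algorithm $LA$ identifies a frontier-to-root lexical-functional grammar in the limit from positive data, up to structural equivalence, and computes each conjecture in polynomial time. In this paper, we give a short, self-contained proof that uses neither tree automata nor the theory of reversible languages. We assume that the underlying extended reversible grammar is *admissible*: either it is reversible, or its start symbol occurs on no right-hand side. This condition is missing from the original statement, but no true case is lost. Every grammar that $LA$ identifies has the same positive data as an admissible one, and without the condition the statement is false for every learning algorithm.

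## 1 Introduction

In 1990, T. Nishino introduced frontier-to-root lexical-functional grammars (FRLFGs) as a tractable model of natural language syntax [7]. An FRLFG is a context-free grammar (CFG) whose rules carry instructions for building a second tree alongside the derivation tree. In 1992, N. Shimizu, T. Nishino and S. Hitotsumatsu outlined a learning algorithm $LA$ for FRLFGs and stated its correctness and efficiency [9, Theorem 2]. They gave no proof, and referred to the work of Y. Sakakibara for the context-free part.

That part goes back to 1982, when D. Angluin learned reversible regular languages by merging states [2]. Sakakibara carried her method over to reversible CFGs [8]. His proof translates grammars into tree automata and studies their quotients and canonical forms. It then shows that merging yields the smallest reversible tree language containing the input. Finally it constructs a characteristic sample, for which this smallest language is the target. Later, J. Besombes and J.-Y. Marion adapted the approach to dependency trees [3], and H. Fernau extended it to function distinguishable tree languages [5].

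In this paper, we compare the conjecture directly with the unknown grammar. We wait until every useful rule has appeared, and then until the finitely many subtrees seen by that time have been merged correctly. One induction shows that all later subtrees fall into the classes already formed. No automaton, canonical form or smallest-language theorem is needed. Moreover, the limit turns out to be the unknown grammar itself, apart from names and useless rules, so the functional assignments need no convergence argument of their own.

The elementary steps have precedents. Lemma 1 and the induction on subtrees are forms of steps in [2, 8]. Samples covering every state or transition were used for learning with membership queries by Angluin [1] and by Besombes and Marion [4]. The simplification is that these steps suffice by themselves.

The whole proof is in Section 4. It assumes that the underlying CFG is admissible (Definition 1). Section 5, on which the proof does not depend, shows that this corrects the statement in [9] and retains every case in which that statement is true.

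## 2 Basic Definitions

Trees are finite and ordered, and are written as terms. The *size* of a tree is its number of nodes. A tree is *small* if its size is two, and *large* if its size is greater.

Let $Gr=(NA,TA,P,S)$ be a CFG with nonterminals $NA$, terminals $TA$, productions $P$ and start symbol $S$. We call the elements of $TA\cup\{\varepsilon\}$ *leaf symbols*, and regard the right-hand side of $A\to\varepsilon$ as one leaf symbol. A derivation tree is *complete* if it has $S$ at the root and leaf symbols at the leaves. The *skeleton* of a derivation tree is obtained by changing every internal label to a special symbol $\sigma$. The *skeletons of $Gr$* are those of its complete derivation trees. A *phrase* of a skeleton is the subtree rooted at one of its internal nodes.

**Definition 1** A set of productions is *reversible* if two nonterminals $B$ and $C$ are equal whenever the set contains

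- **(M1)** productions $B\to\alpha$ and $C\to\alpha$, or
- **(M2)** productions $A\to\alpha B\beta$ and $A\to\alpha C\beta$.

$Gr$ is *reversible* if $P$ is. It is *extended reversible* if $P$ becomes reversible when the productions $S\to x$, with $x$ a leaf symbol, are deleted. An extended reversible CFG is *admissible* if it is reversible or $S$ occurs on no right-hand side.

Let $P_L$ be the set of productions used in large complete derivation trees. If $S$ occurs on no right-hand side, these trees use no production $S\to x$. Hence *$P_L$ is reversible whenever $Gr$ is admissible*. This is the only way in which admissibility enters the proof.

## 3 Frontier-to-Root Lexical-Functional Grammars

Fix disjoint finite sets $FN$ of *function names* and $FV$ of *function values*, and a symbol $\$$ outside both. As in [9], the learner knows these sets.

**Definition 2** An *FRLFG* consists of a cycle-free, extended reversible CFG, called its *underlying CFG*, together with exactly one *annotated rule*
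$$A\to(B_1,E_1)\cdots(B_k,E_k)$$
for each production $A\to B_1\cdots B_k$. If $k\ge2$, some $B_i$ is a nonterminal. Each $E_i$ is a nonempty set of *functional assignments*
$$\uparrow\ :=z,\qquad(\uparrow F_1):=z,\qquad((\uparrow F_1)F_2):=z\qquad(F_1,F_2\in FN).$$
Here $z$ is the symbol $\downarrow$ if $B_i$ is a nonterminal, and a function value otherwise. Each $E_i$ is a singleton unless $k=1$ and $B_1$ is a leaf symbol. An FRLFG is *admissible* if its underlying CFG is.

A derivation tree of the underlying CFG is called a *c-tree*. Its internal nodes receive *f-trees* from the leaves upward. We spell out the construction, which is implicit in Step 2 of the algorithm in [9].

At a node using the rule above, the f-tree has the root $\$$ and one branch for each assignment in $E_1,\dots,E_k$, in this order. The assignments within a set are taken in a fixed order. The three forms of assignment give the branches $g$, $F_1(g)$ and $F_1(F_2(g))$, respectively. For an assignment in $E_i$, the tree $g$ is the f-tree of the $i$-th son if $z$ is $\downarrow$, and is the value $z$ otherwise.

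**Definition 3** A *positive example* of an FRLFG $G$ is a pair consisting of the skeleton of a complete c-tree and the f-tree at its root. The set of these pairs is denoted by $Ex(G)$. Two FRLFGs are *structurally equivalent* if their sets of positive examples agree after the non-root nodes labeled $\$$ are suppressed in all f-trees.

As in [9], these notions refer to all complete c-trees. The well-formedness conditions on f-trees, which select the grammatical strings, will not be needed.

## 4 The Learning Algorithm

We use the criterion of E. M. Gold [6]. A *presentation* of $G$ is an infinite sequence whose set of terms is $Ex(G)$. A learner outputs a conjecture after each term. It *identifies $G$ in the limit* if, on every presentation, its conjectures are eventually one fixed FRLFG structurally equivalent to $G$.

We recall the algorithm $LA$ of [9]. Let $Sa_n$ be the set of large skeletons in the first $n$ examples, and let $Ph_n$ be the set of their phrases. The $n$-th conjecture is computed as follows.

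**Step 1.** Form the *primitive CFG*, whose nonterminals are a start symbol $S_0$ and the elements of $Ph_n$. Each phrase $u=\sigma(u_1,\dots,u_k)$ contributes the production $u\to u_1\cdots u_k$, and also $S_0\to u_1\cdots u_k$ if $u\in Sa_n$. As long as (M1) or (M2) holds for distinct nonterminals $B$ and $C$, merge them. Finally, add $S_0\to x$ for each small skeleton $\sigma(x)$ that has been read.

**Step 2.** Traverse each example from the root downward. Every branch of the f-tree at a node begins with at most two function names, followed by a function value or by $\$$. These symbols spell out the assignment that produced the branch. In the second case, the subtree beginning at that $\$$ is the f-tree of the corresponding son. Thus the sets $E_1,\dots,E_k$ used at every node are recovered exactly. Attach them to the production that the node contributed in Step 1, and output the set of annotated rules so obtained.

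To fix the output, we name a class of merged nonterminals by $S_0$ if it contains $S_0$, and otherwise by the member occurring first in the input.

Write $u\sim_n v$ if $u$ and $v$ end in the same class or are the same leaf symbol. No merge is possible when merging stops. Hence $t\sim_n S_0$ for all $t\in Sa_n$ by (M1). For the same reason, phrases $u=\sigma(u_1,\dots,u_k)$ and $v=\sigma(v_1,\dots,v_k)$ in $Ph_n$ satisfy the following.

- **(Up)** If $u_i\sim_n v_i$ for all $i$, then $u\sim_n v$.
- **(Down)** If $u\sim_n v$, the trees $u_j,v_j$ are phrases, and $u_i=v_i$ for all $i\ne j$, then $u_j\sim_n v_j$.

**Lemma 1** *Let $t,t'\in Sa_n$. If $t'$ arises from $t$ by replacing one occurrence of a phrase $u$ with a phrase $v$, then $u\sim_n v$.*

*Proof.* We have $t\sim_n S_0\sim_n t'$. Apply (Down) along the path from the root to that occurrence. □

**Theorem 1** *The algorithm $LA$ identifies every admissible FRLFG $G_U$ in the limit from positive data. Its final conjecture is $G_U$ itself, up to renaming nonterminals and deleting those rules and nonterminals that occur in no complete c-tree. Each conjecture can be computed in time polynomial in the sum of the sizes of the skeletons read.*

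*Proof.* Every phrase $u\in\bigcup_n Ph_n$ is the skeleton of a subtree of a large complete c-tree of $G_U$. In $P_L$, the right-hand side of a production determines its left-hand side. So $u$ determines the labels of this subtree, from the leaves upward. Let $\lambda(u)$ be the label of its root. Put $\lambda(S_0)=S$, and $\lambda(x)=x$ for leaf symbols $x$. Then $\lambda$ maps every production of the primitive CFG into $P_L$.

*(a) Only nonterminals with equal labels are merged.* Suppose that this is true of the merges made so far, so that $\lambda$ still maps the current productions into $P_L$. Two productions that call for merging $B$ and $C$ are mapped to productions of the same form, (M1) or (M2). Since $P_L$ is reversible, $\lambda(B)=\lambda(C)$.

Now choose $n_0$ so that the first $n_0$ examples include the finitely many small ones, and the c-trees of $Sa_{n_0}$ use every production in $P_L$. Let $X=Ph_{n_0}$.

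*(b) There is $n_1\ge n_0$ such that $u\sim_n v$ whenever $n\ge n_1$ and $u,v\in X$ have equal labels.* Since $X$ is finite, it suffices to treat one pair. If both phrases lie in $Sa_{n_0}$, both are merged with $S_0$. Otherwise one of them, say $u$, is a proper subtree of some $t\in Sa_{n_0}$. As $\lambda(u)=\lambda(v)$, replacing it with $v$ gives a large skeleton of $G_U$. This skeleton is eventually read, and from then on Lemma 1 applies.

*(c) If $n\ge n_1$, and $u\in Ph_n$ and $v\in X$ have equal labels, then $u\sim_n v$.* We use induction on the size of $u=\sigma(u_1,\dots,u_k)$. By the choice of $n_0$, some $w=\sigma(w_1,\dots,w_k)\in X$ has the same production of $P_L$ at its root as $u$. For each $i$, either $u_i$ and $w_i$ are the same leaf symbol, or they are phrases with equal labels and $w_i\in X$. So $u_i\sim_n w_i$ by induction. Hence $u\sim_n w$ by (Up), and $w\sim_n v$ by (b).

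Let $n\ge n_1$. Every label of a phrase occurs in $X$, and $S_0$ is merged with the members of $Sa_n$. So (a) and (c) show that two nonterminals are merged exactly when their labels agree. Thus $\lambda$ is a one-to-one renaming of the nonterminals of the conjecture. It takes the merged productions onto $P_L$, and the added productions onto those of the small complete c-trees. Step 2 gives each production its annotation in $G_U$. The conjecture is therefore the grammar described in the theorem, which is structurally equivalent to $G_U$. Its names do not depend on $n$, because the first phrase with any given label lies in $X$.

Finally, let $N$ be the sum of the sizes of the skeletons read. The primitive CFG has at most $N+1$ nonterminals and total length $O(N)$. It can be built with $O(N^3)$ symbol operations by comparing subtrees pairwise. There are at most $N$ merges, and each can be found and performed with $O(N^2)$ operations by comparing productions pairwise. The size of a set $E_i$ is bounded in terms of $FN$ and $FV$, so the f-trees traversed in Step 2 have total size $O(N)$. The running time is therefore polynomial in $N$. □

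## 5 The Need for Admissibility

The definition of extended reversibility in [9] allows the productions
$$S\to Sb\mid Ac\mid a,\qquad A\to a.$$
Put $t=\sigma(\sigma(a),b)$. Once $LA$ has read $t$, $\sigma(t,b)$ and $\sigma(\sigma(a),c)$, it merges $\sigma(a)$ with $t$ by Lemma 1. All its later conjectures have the skeleton $\sigma(t,c)$, which this grammar does not have. So the statement in [9] fails when read literally.

Since $LA$ sees only examples, part 1 of the next theorem shows that Theorem 1 accounts for every grammar on which $LA$ succeeds. Part 2 shows that changing the algorithm cannot rescue the literal statement.

**Theorem 2**

1. *If $LA$ identifies an FRLFG $G$ in the limit and $Ex(G)\neq\emptyset$, then $Ex(G)=Ex(H)$ for some admissible FRLFG $H$.*
2. *No learner identifies all FRLFGs in the limit from positive data, even with three fixed terminals, one function value, and right-hand sides of length at most two.*

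*Proof.* 1. Let $H$ be the final conjecture on some presentation of $G$. By construction, a conjecture generates all examples read so far, and each of its productions is used in one of them. Hence $Ex(G)\subseteq Ex(H)$. By assumption, $G$ and $H$ have the same skeletons.

Suppose that $S_0$ occurs on a right-hand side of $H$. Then some large complete c-tree of $H$, with skeleton $t$, has $S_0$ at a node other than the root. Let $\sigma(x)$ be any small skeleton of $H$. Placing $\sigma(x)$ and $t$, respectively, at that node gives two large skeletons of $H$, and hence of $G$. Once these and $t$ have been read, $\sigma(x)\sim_n t\sim_n S_0$ by Lemma 1, which holds for arbitrary input. So for large $n$ the last operation of Step 1 adds nothing, and the underlying CFG of $H$ is reversible.

Thus $H$ is admissible. As in the proof of Theorem 1, each skeleton of $H$ then determines its c-tree, and so its f-tree. Since $G$ has the same skeletons and $Ex(G)\subseteq Ex(H)$, the two sets are equal.

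2. Annotate every nonterminal with $\uparrow\ :=\ \downarrow$ and every terminal with $\uparrow\ :=V$. Then the f-tree is a fixed function of the skeleton, so only skeletons matter. For skeletons $t_0,\dots,t_j$, put
$$[t_0,\dots,t_j]=\sigma(q_j,c),\qquad\text{where } q_0=\sigma(t_0,b),\quad q_i=\sigma(q_{i-1},t_i).$$
This tree determines $j$. Let $K_n$ be the least set that contains $\sigma(a)$ and is closed under these operations for odd $j\le2n+1$. Then $K_0\subsetneq K_1\subsetneq\cdots$. The union $K_\infty$ is the skeleton set of the reversible grammar
$$G_\infty:\qquad S\to a\mid Rc,\qquad Q\to Sb\mid RS,\qquad R\to QS.$$

Let $G_n$ have the start symbol $S$ and, for both $Y\in\{S,A\}$, the productions
$$\begin{aligned}
&Y\to a\mid R^Y_0c,\qquad Q^Y_0\to Yb,\\
&R^Y_i\to Q^Y_iA&&(0\le i\le n),\\
&R^Y_i\to R^Y_{i+1}S,\qquad Q^Y_{i+1}\to Q^Y_iS&&(0\le i<n).
\end{aligned}$$
After $S\to a$ is deleted, all right-hand sides are distinct. Two right-hand sides for the same nonterminal differ in length or in both positions. Hence $G_n$ is extended reversible. Neither $G_n$ nor $G_\infty$ has chain rules or $\varepsilon$-rules, so both are cycle-free.

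In $G_n$, the leftmost path of a large derivation tree from $Y$ passes through $R^Y_0,\dots,R^Y_i,Q^Y_i,\dots,Q^Y_0$, where $i\le n$ is arbitrary. Its skeleton is $[t_0,\dots,t_{2i+1}]$, with each entry derived from $S$ or $A$ according to its position. By induction on size, $S$ and $A$ both derive exactly the skeletons in $K_n$.

We finish with Gold's diagonal argument [6]. Suppose that a learner identifies every $G_n$, and enumerate $K_\infty$. At stage $k$, present its $k$-th element, and choose $n$ such that $K_n$ contains everything presented so far. Continue with an enumeration of $K_n$ until the learner conjectures a grammar with skeleton set $K_n$. This must happen, since the learner identifies $G_n$. The stages together form a presentation of $G_\infty$ on which infinitely many conjectures are wrong. □

## 6 Conclusion

In this paper, we proved directly from the two merging rules that $LA$ identifies every admissible FRLFG in the limit, with polynomial time per conjecture. We also showed that this covers every grammar that $LA$ identifies, and that the unrestricted class cannot be identified by any learner. In [9] it is asked whether an annotated grammar can always be replaced by an equivalent one whose underlying CFG is extended reversible. For the purpose of learning with $LA$, that question should be asked with "admissible" in place of "extended reversible". We have not addressed it here.

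## References

[1] D. Angluin, A Note on the Number of Queries Needed to Identify Regular Languages, *Information and Control*, 51, pp.76-87, 1981.

[2] D. Angluin, Inference of Reversible Languages, *Journal of the ACM*, 29, pp.741-765, 1982.

[3] J. Besombes and J.-Y. Marion, Learning Languages from Positive Examples with Dependencies, In *Proceedings of the Sixth International Workshop on Tree Adjoining Grammar and Related Frameworks (TAG+6)*, pp.25-29, 2002.

[4] J. Besombes and J.-Y. Marion, Learning Tree Languages from Positive Examples and Membership Queries, In *Algorithmic Learning Theory (ALT 2004)*, 2004.

[5] H. Fernau, Learning Tree Languages from Text, *RAIRO Theoretical Informatics and Applications*, 41, pp.351-374, 2007.

[6] E. M. Gold, Language Identification in the Limit, *Information and Control*, 10, pp.447-474, 1967.

[7] T. Nishino, An Efficiently Parsable and Learnable Subclass of Lexical-Functional Grammars, *IEICE Technical Report*, 90:25, pp.55-64, 1990.

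[8] Y. Sakakibara, Efficient Learning of Context-Free Grammars from Positive Structural Examples, *Information and Computation*, 97, pp.23-60, 1992.

[9] N. Shimizu, T. Nishino, and S. Hitotsumatsu, Learning Frontier-to-Root Lexical-Functional Grammars from Positive Data, *RIMS Kôkyûroku*, 790, pp.50-56, 1992.
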